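\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\DeclareMathOperator{\sr}{sr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\nnz}{nnz}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\F}{\mathbb F}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\trans}{^{\top}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{A square root precision threshold for Cholesky preconditioning
with stochastic rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Cholesky factorization computed in a low precision $u$ is a standard
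preconditioner for eigensolvers and linear solvers. Its usual analysis requires
$\kappa u<1$, where $\kappa$ is the condition number after diagonal scaling. We
prove that stochastic rounding changes this threshold. Let $A$ be real symmetric
positive definite of order $n$, and let $\nu=\max_iA_{ii}(A^{-1})_{ii}\le\kappa$.
With pairwise summation, and barring overflow and underflow, the factorization is
with high probability an accurate preconditioner as soon as
$u\sqrt{\nu\kappa}\,\log^2n$ is small. The triangular solves can use the same
precision, with a guarantee in mean square. For Lagrange finite element
discretizations of a coercive second-order problem on shape-regular meshes, $\nu$
is bounded in three dimensions and at most logarithmic in the smallest mesh size
in two. Up to doubly logarithmic terms, $\frac12\log_2\kappa$ significant bits then
suffice. Rounding to nearest needs $\log_2\kappa-O(1)$ bits in the worst case,
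already for periodic finite difference problems. Suitably scaled periodic problems
also show that the threshold $u\sqrt{\nu\kappa}\approx1$ is sharp up to logarithmic
factors.

\medskip\noindent
\textbf{Keywords:} Cholesky factorization, stochastic rounding, mixed precision
algorithm, LOBPCG algorithm

\noindent
\textbf{MSC Classification:} 65F08, 65F15, 65F50, 65G50
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $A\in\R^{n\times n}$ be a large symmetric positive definite matrix. When its
smallest eigenpairs or the solution of a linear system are computed through a
sparse Cholesky factorization, the factorization often dominates time and memory.
Mixed precision algorithms therefore compute a factor $\hat L$ in low precision and
recover the accuracy by iteration. Kressner, Ma, and Shao~\cite{KMS} use
$(\hat L\hat L\trans)^{-1}$ as the preconditioner in preconditioned inverse iteration
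(PINVIT) and in LOBPCG~\cite{K2001}. Iterative refinement~\cite{CH2018} does the same
for linear systems. The quality of this preconditioner is measured by the smallest
$\epsilon$ with
\begin{equation}
\label{eq:goal}
(1-\epsilon)A\preceq\hat L\hat L\trans\preceq(1+\epsilon)A.
\end{equation}
This work asks how low the precision can be if $\epsilon$ is to remain small. We
write $u=2^{1-p}$ for a format with $p$ significant bits, $\norm{\cdot}$ for the
Euclidean and spectral norms, and
\[
H=\diag(A)^{-1/2}A\diag(A)^{-1/2},\qquad
\kappa=\norm H\norm{H^{-1}},\qquad
\nu=\max_i\,(H^{-1})_{ii}.
\]
Since $H$ has unit diagonal, $\norm H\ge1$ and $1\le\nu\le\norm{H^{-1}}\le\kappa$.

The analysis in~\cite[Lemma~3]{KMS} needs $n^2u\norm A\norm{A^{-1}}$ to be small. The
condition number can be replaced by $\kappa$~\cite[Chapter~10]{H2002}. Probabilistic
analysis reduces the dependence on $n$~\cite{HM2019,CHM2021}, and
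Tropp~\cite[Theorem~5.2]{T2026} recently used a matrix martingale to bound the
backward error of a stylized Cholesky factorization with stochastic rounding. For
adaptive precision factorizations see~\cite{KDG2026}. These results control the
\emph{size} of $\hat L\hat L\trans-A$. In general this is at least of order $u$ relative
to $A$, so no such bound yields~\eqref{eq:goal} when $\kappa u\gg1$. The usual remedy
is a diagonal shift of relative order $u$~\cite{HP2021}, which prevents breakdown but
gives up~\eqref{eq:goal}.

We show that under stochastic rounding the \emph{direction} of the backward error is
favorable enough to change the dependence on $\kappa$. Overflow and underflow are
excluded throughout. With pairwise summation, for every $A$ and every elimination
order, \eqref{eq:goal} holds with probability at least $1-1/n$ for
\[
\epsilon=O\bigl(u\sqrt{\nu\kappa}\,\log n+u\nu\log^2n\bigr),
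\]
provided that this bound is at most $1/2$ (Theorem~\ref{thm:main}). If it is at most
$1/5$, the triangular solves can use the same precision. Single-vector LOBPCG, started
below the second eigenvalue, then converges in expectation at the rate guaranteed for a
preconditioner of quality $3\epsilon$, when errors in working precision are neglected
(Theorem~\ref{thm:solve} and Corollary~\ref{cor:lobpcg}). If sums are accumulated in a
sufficiently high precision, only the conversion of each entry of $\hat L$ needs to be
stochastic (Theorem~\ref{thm:acc}).

The gain is substantial when $\nu\ll\kappa$, as it is for elliptic problems. For a
coercive second-order problem in three dimensions, discretized by Lagrange elements on
any shape-regular mesh, we obtain $\epsilon=O(un^{1/3}\log n)$
(Corollary~\ref{cor:fem}). On a quasi-uniform mesh, the condition $\kappa u<1$ limits
$n$ to order $u^{-3/2}$. The new condition admits order $u^{-3}$, up to logarithms.
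Lower bounds for periodic model problems show that the threshold is sharp up to
logarithms and that rounding to nearest does not attain it
(Theorem~\ref{thm:lower} and Proposition~\ref{prop:other}).

Several ingredients come from earlier work. Kyng and Sachdeva~\cite{KS2016} analyzed
randomized elimination for graph Laplacians through a matrix martingale that is
normalized by $A^{-1/2}$ and stopped when it becomes large. We follow this plan. The
closest rounding error analysis known to us is~\cite{JEA2026}, which bounds the
propagated error of a stochastically rounded factorization by a matrix martingale
inequality. It gives a convergence criterion for iterative refinement in terms of the
variance of that martingale. Summation errors are expressed through the partial sums in
a tree in~\cite{HI2023}. That unbiased errors average out in discretized differential
equations was shown for the one-dimensional Poisson equation, under an independence
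model, in~\cite{BS2018}, and for the heat equation in~\cite{CG2023}. The scale
$u\sqrt\kappa$ is familiar from mixed precision multigrid~\cite{MBT2021}. To our
knowledge, the a priori bound in terms of $\nu\kappa$, its consequence for finite
element matrices, and the matching lower bound are new.

Section~\ref{sec:prelim} recalls the tools we use, and Section~\ref{sec:alg} specifies
the algorithms. Their analysis is in Section~\ref{sec:analysis}. We apply it to finite
element matrices in Section~\ref{sec:fem} and prove the lower bounds in
Section~\ref{sec:lower}.

\section{LOBPCG and stochastic rounding}
\label{sec:prelim}

Let $\rho(x)=x\trans Ax/x\trans x$. A step of single-vector LOBPCG forms the residual
$r_i=Ax_i-\rho(x_i)x_i$ and an approximation $w_i$ of $A^{-1}r_i$. It then chooses
$x_{i+1}$ to minimize $\rho$ over the span of $x_i$, $x_{i-1}$, and $w_i$, where
$x_{-1}=0$. If the two smallest eigenvalues of $A$ satisfy $\lambda_1<\lambda_2$, put
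\[
\Delta(x)=\frac{\rho(x)-\lambda_1}{\lambda_2-\rho(x)},\qquad
q(\gamma)=\frac{\lambda_1}{\lambda_2}+\gamma\Bigl(1-\frac{\lambda_1}{\lambda_2}\Bigr).
\]
Suppose that $\rho(x)<\lambda_2$ and that $T$ is symmetric with
$\norm{I-A^{1/2}TA^{1/2}}\le\gamma<1$. By~\cite[Theorem~2.1]{AKNOZ}, the PINVIT step
$x'=x-T(Ax-\rho(x)x)$ satisfies
\begin{equation}
\label{eq:pinvit}
0\le\Delta(x')\le q(\gamma)^2\Delta(x).
\end{equation}

Let $\F$ be the set of binary floating-point numbers with $p$ significant bits and
unbounded exponent. Stochastic rounding leaves the elements of $\F$ unchanged. It maps
any other real $z$ to one of its two neighbors in $\F$, with the probabilities that make
$\E\sr(z)=z$. The neighbors are at most $u\lvert z\rvert$ apart, so
\begin{equation}
\label{eq:sr}
\sr(z)=z(1+\delta),\qquad
\E\delta=0,\qquad\lvert\delta\rvert\le u,\qquad\E\delta^2\le u^2/4.
\end{equation}
Each rounding uses fresh randomness. Hence~\eqref{eq:sr} holds conditionally on all
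earlier operations.

We also need the matrix Freedman inequality~\cite[Theorem~1.2]{T2011}. Let $(Y_t)$ be a
martingale of symmetric $n\times n$ matrices with $Y_0=0$ and increments $X_t$. Suppose
that $\norm{X_t}\le R$ and $\norm{\sum_t\E_{t-1}X_t^2}\le\sigma^2$ almost surely, where
$\E_{t-1}$ denotes expectation given the past. Then
\begin{equation}
\label{eq:freedman}
\Prob\Bigl(\max_t\norm{Y_t}\ge\tau\Bigr)
\le2n\exp\Bigl(-\frac{\tau^2/2}{\sigma^2+R\tau/3}\Bigr).
\end{equation}
The right-hand side is at most $2ne^{-\ell}$ if $\tau\ge\sigma\sqrt{2\ell}+2R\ell/3$.

\section{Low precision algorithms}
\label{sec:alg}

\subsection{Summation}

Fix a rooted binary tree with leaves $0,1,\dots,n$, and identify each node with the set
$S$ of leaves below it. The function $\mathtt{sum}(z_0,\dots,z_n)$ applies $\sr$ to each
term, and then to the sum of the two children at each inner node. \emph{The same tree
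is used for all sums.} Let $h$ be the largest number of nodes that contain a common
leaf, so that $2\le h\le n+1$.

Pairwise summation has $h=1+\lceil\log_2(n+1)\rceil$. The textbook order, from left to
right, has $h=n+1$. Adding zero is exact, so zero terms can be skipped. The choice of
tree therefore affects neither the fill nor the number of arithmetic operations.

\subsection{Factorization}

Algorithm~\ref{alg:chol} is the ordinary Cholesky factorization in this arithmetic. It
includes the conversion of $A$ to low precision. Any fill-reducing permutation is
applied beforehand and does not change $\kappa$ or $\nu$. We order the steps by rows for
convenience; other schedules of the same operations give the same distribution of
$\hat L$. We denote by $m_i$ the number of entries in row $i$ of the symbolic Cholesky
factor, including the diagonal, and put $\nnz(L)=\sum_im_i$.

\begin{algorithm}[ht]
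\caption{Cholesky factorization with stochastic rounding}
\label{alg:chol}
\begin{algorithmic}[1]
\Require A symmetric positive definite matrix $A\in\R^{n\times n}$.
\Ensure A lower triangular matrix $\hat L\in\F^{n\times n}$, or a report of breakdown.
\For{$i=1,\dots,n$}
  \For{$j=1,\dots,i$}
    \State $\hat s_{ij}\gets\mathtt{sum}(A_{ij},-\hat L_{i1}\hat L_{j1},\dots,
           -\hat L_{i,j-1}\hat L_{j,j-1},0,\dots,0)$.
    \State If $j<i$, set $\hat L_{ij}\gets\sr(\hat s_{ij}/\hat L_{jj})$.
    \State If $j=i$, stop with breakdown if $\hat s_{jj}\le0$, and otherwise set
           $\hat L_{jj}\gets\sr(\sqrt{\hat s_{jj}})$.
  \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Preconditioning}

A triangular system $My=b$ is solved by substitution in the same arithmetic:
\[
\hat y_j=\sr\bigl(\mathtt{sum}(z_0,\dots,z_n)/M_{jj}\bigr).
\]
Here $z_0=b_j$, and $z_k=-M_{jk}\hat y_k$ for the unknowns $k$ already computed. The
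remaining terms are zero. For $r\in\R^n$, we let $f_T(r)$ be the result of solving first
with $\hat L$ and then with $\hat L\trans$. This random, nonlinear map is the
preconditioner.

\section{Analysis in finite-precision arithmetic}
\label{sec:analysis}

\subsection{The backward error as a martingale}

We begin with the error made in one entry.

\begin{lemma}
\label{lem:sum}
Let $z_0,\dots,z_n$ be real numbers with sum $s$. Put $z_S=\sum_{k\in S}z_k$ and
$\hat s=\mathtt{sum}(z_0,\dots,z_n)$. Let $\delta$ satisfy the three conditions
in~\eqref{eq:sr} conditionally on $\hat s$, let $c\in\{1,2\}$, and set
$f=\hat s(1+c\delta)-s$. If $hu^2\le1$, then
\[
\E f=0,\qquad
\E f^2\le2u^2\sum_Sz_S^2,\qquad
\lvert f\rvert\le\bigl((1+u)^{h+2}-1\bigr)\sum_k\lvert z_k\rvert.
\]
If $z_k=0$ outside a nonempty set $P$, the sum over $S$ can be restricted to
$2\lvert P\rvert-1$ nodes that depend only on $P$.
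\end{lemma}

\begin{proof}
By~\eqref{eq:sr}, the value computed at $S$ has mean $z_S$, and thus $\E f=0$. Let $v_S$
be the variance of this value. At a leaf, $v_S\le u^2z_S^2/4$. The values at the
children $S'$, $S''$ of an inner node are independent, so
\[
v_S\le(1+u^2/4)(v_{S'}+v_{S''})+u^2z_S^2/4.
\]
The variance $v$ of $\hat s$ is therefore at most
$\frac14u^2(1+u^2)^{h-1}\sum_Sz_S^2$. Consequently,
\[
\E f^2\le v+u^2(v+s^2)\le\Bigl(\frac e4+1\Bigr)u^2\sum_Sz_S^2.
\]
For the third claim, note that each $z_k$ is multiplied by $1+c\delta$ and by at most $h$
rounding factors. Finally, errors can occur only at the $\lvert P\rvert$ leaves in $P$
and at the $\lvert P\rvert-1$ inner nodes both of whose children meet $P$. One of these
nodes has $z_S=s$, so the argument applies to them alone.
\end{proof}

Number the steps $(i,j)$ of Algorithm~\ref{alg:chol} by $t=1,2,\dots$. In step $(i,j)$,
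let $s_{ij}=A_{ij}-\sum_{k<j}\hat L_{ik}\hat L_{jk}$. Let $\delta$ be the relative error of
the division or square root, with $\delta=0$ at a breakdown. Define
\[
f_{ij}=\hat s_{ij}(1+\delta)-s_{ij}\quad(j<i),\qquad
f_{jj}=\hat s_{jj}(1+2\delta)-s_{jj},\qquad
g_j=\hat s_{jj}\delta^2.
\]
Collect the $f_{ij}$ of the first $t$ steps in a symmetric matrix $F_t$ and the $g_j$ in a
diagonal matrix $G_t$, with zeros elsewhere. Both matrices stay constant after a
breakdown. By Lemma~\ref{lem:sum}, $(F_t)$ is a martingale. In $\hat s_{jj}$ every term
except the first is nonpositive, so $\hat s_{jj}$ does not exceed the rounded value of
$A_{jj}$. Hence $0\le g_j\le2u^2A_{jj}$.

Put $A_t=A+F_t+G_t$. For every step $(i,j)$ completed by time $t$,
\[
(A_t)_{ij}=\sum_{k\le j}\hat L_{ik}\hat L_{jk}.
\]
The exact Cholesky recurrence for $A_t$ thus reproduces the computed entries one by one.
At a breakdown it meets the pivot $\hat s_{jj}\le0$. We conclude that \emph{if $A_t$ is
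positive definite, then no breakdown has occurred by time $t$, and the exact Cholesky
factor of $A_t$ contains all entries computed so far.} When the algorithm completes,
$A_t=\hat L\hat L\trans$.

Divide the sums and errors of step $(i,j)$ by $\sqrt{A_{ii}A_{jj}}$, and row $i$ of
$\hat L$ by $\sqrt{A_{ii}}$. This changes neither the relative errors
nor~\eqref{eq:goal}. We use these units in the proofs, so that $A$ becomes $H$ and
\begin{equation}
\label{eq:bias}
0\preceq G_t\preceq2u^2I.
\end{equation}

The next lemma bounds the total variance in a row of $F_t$. Its first estimate does not
depend on the amount of fill.

\begin{lemma}
\label{lem:var}
Suppose that $hu^2\le1$ and that $0\prec A_t\preceq\frac32H$ for some $t\ge0$. For the
steps $(i,j)$ with number at most $t+1$, let $v_{ij}=v_{ji}$ be the variance of $f_{ij}$
given the preceding steps. Let $v_{ij}=0$ otherwise. Then, for every $i$,
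\[
\sum_{j=1}^nv_{ij}\le48hu^2\norm H,\qquad
\sum_{j=1}^iv_{ij}\le96m_iu^2\norm H.
\]
If also $(h+2)u\le1$, every outcome of step $t+1$ satisfies $\lvert f_{ij}\rvert\le10hu$.
\end{lemma}

\begin{proof}
Let $L$ be the exact Cholesky factor of $A_t$. Then $\norm L^2\le\frac32\norm H$, and each
row of $L$ has squared norm at most $\frac32$. In the steps under consideration, the
terms of the sum are $z_0=H_{ij}$ and $z_k=-L_{ik}L_{jk}$ for $1\le k<j$.

For a node $S$, let $L_S$ be $L$ with the columns outside $S$ set to zero. Let $J_S$ be the
symmetric matrix with entries $[j\in S]L_{ij}L_{jj}$ for $j\le i$, where $[\cdot]$ is the
indicator. The partial sum $z_S$ of step $(i,j)$ is then the $(i,j)$ entry of the
symmetric matrix
\[
Z_S=[0\in S]H-L_SL_S\trans+J_S.
\]
Each index lies in at most $h$ nodes. With $e_i$ the $i$th unit vector, it follows that
\begin{align*}
\sum_S[0\in S]\norm{He_i}^2&\le h\norm H,\\
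\sum_S\norm{L_SL_S\trans e_i}^2&\le\norm L^2\sum_S\sum_{k\in S\setminus\{0\}}L_{ik}^2
\le\tfrac94h\norm H,\\
\sum_S\norm{J_Se_i}^2&\le\tfrac32h\Bigl(\sum_{j\le i}L_{ij}^2+\sum_{j>i}L_{ji}^2\Bigr)
\le\tfrac92h\norm H.
\end{align*}
For a single node the same bounds hold without the factor $h$. Since
$3(1+\frac94+\frac92)<24$,
\begin{equation}
\label{eq:rows}
\sum_S\norm{Z_Se_i}^2\le24h\norm H,\qquad\norm{Z_Se_i}^2\le24\norm H.
\end{equation}
The first claim follows from Lemma~\ref{lem:sum}. For $j\le i$, the nonzero terms have
index $0$ or an index $k<i$ in the pattern of row $i$. This set has $m_i$ elements and
does not depend on $j$. Fewer than $2m_i$ nodes are therefore needed, which gives the
second claim. The last one follows from $\sum_k\lvert z_k\rvert\le\frac52$ and
$(1+u)^{h+2}-1\le2(h+2)u\le4hu$.
\end{proof}

\subsection{Quality of the factorization}

For a failure probability $0<\eta\le1/2$, we set
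\[
\ell=\ln(2n/\eta)>1,\qquad\theta=h\nu\ell.
\]

\begin{theorem}
\label{thm:main}
Let $\epsilon$ be either of the numbers
\begin{align}
\epsilon&=15u\bigl(\sqrt{\theta\kappa}+\theta\bigr),\label{eq:epsa}\\
\epsilon&=21u\nu\sqrt{\norm H\nnz(L)/\eta}.\label{eq:epsb}
\end{align}
If $\epsilon\le1/2$, then with probability at least $1-\eta$, Algorithm~\ref{alg:chol}
does not break down and its result satisfies~\eqref{eq:goal}.
\end{theorem}

\begin{proof}
In both cases $hu^2\le1$ and $u^2\norm{H^{-1}}\le(\epsilon/15)^2$. For~\eqref{eq:epsb},
this uses $h\le2n\le2\nnz(L)$ and $\norm{H^{-1}}\le\tr H^{-1}\le n\nu$.
By~\eqref{eq:bias},
\[
\norm{H^{-1/2}G_tH^{-1/2}}\le2(\epsilon/15)^2\le\epsilon/15.
\]
Let $Y_t=H^{-1/2}F_tH^{-1/2}$, and stop this martingale at the first time that
$\norm{Y_t}\ge\tau:=14\epsilon/15$. Before that time,
\begin{equation}
\label{eq:good}
(1-\epsilon)H\preceq A_t\preceq(1+\epsilon)H.
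\end{equation}
If the martingale is never stopped, there is no breakdown and~\eqref{eq:goal} holds. It
remains to bound the probability of stopping. By~\eqref{eq:good}, Lemma~\ref{lem:var}
covers all increments of the stopped martingale, including the last.

Put $a_i=H^{-1/2}e_i$. These vectors satisfy
\[
\norm{a_i}^2\le\nu,\qquad\sum_ia_ia_i\trans=H^{-1}.
\]
The increment in step $(i,j)$ is $X_t=f_{ij}(a_ia_j\trans+a_ja_i\trans)$ for $j<i$, and
$X_t=f_{ii}a_ia_i\trans$ for $j=i$. Every real square matrix $M$ satisfies
$(M+M\trans)^2\preceq2(MM\trans+M\trans M)$, so
\begin{equation}
\label{eq:incr}
\norm{X_t}\le2\nu\lvert f_{ij}\rvert,\qquad
X_t^2\preceq2\nu f_{ij}^2\sum_{k\in\{i,j\}}a_ka_k\trans.
\end{equation}
Together with Lemma~\ref{lem:var}, this gives
\begin{equation}
\label{eq:W}
W:=\sum_t\E_{t-1}X_t^2
\preceq2\nu\sum_i\Bigl(\sum_jv_{ij}\Bigr)a_ia_i\trans
\preceq96h\nu u^2\norm H\,H^{-1}.
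\end{equation}

In case~\eqref{eq:epsa} we have $hu\le1/30$, so~\eqref{eq:freedman} applies with
$\sigma^2=96h\nu u^2\kappa$ and $R=20h\nu u$. Since
\[
\sigma\sqrt{2\ell}+\tfrac23R\ell=u\sqrt{192\,\theta\kappa}+\tfrac{40}3u\theta\le\tau,
\]
the probability of stopping is at most $2ne^{-\ell}=\eta$.

In case~\eqref{eq:epsb}, let $Y$ be the final value of the stopped martingale. The second
estimate of Lemma~\ref{lem:var} and~\eqref{eq:incr} give
\[
\E\norm Y_{\mathsf F}^2=\E\tr W\le4\nu^2\cdot96u^2\norm H\nnz(L)\le\eta\tau^2,
\]
and Markov's inequality completes the proof.
\end{proof}

\begin{remark}
The square root comes from~\eqref{eq:W}. An error of size $u$ that is aligned with the
lowest eigenvector is amplified by $\norm{H^{-1}}$. A rounding error, however, sits in a
single entry. One of the two factors $\norm{H^{-1}}$ in its variance is thereby replaced
by a diagonal entry of $H^{-1}$, and only variances accumulate. With pairwise summation
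and $\eta=1/n$, a fixed $\epsilon$ is reached with
\[
p=\tfrac12\log_2(\nu\kappa)+O(\log\log n)
\]
bits. When $\nu$ is comparable to $\kappa$, there is no gain in the exponent.
\end{remark}

If $\kappa$ is too large for Theorem~\ref{thm:main}, a shift of second order in $u$ is
enough.

\begin{corollary}
\label{cor:shift}
Suppose that $u\theta\le1/300$, and let $\mu=(150u)^2\theta\norm H$. With probability at
least $1-\eta$, Algorithm~\ref{alg:chol} applied to $A+\mu\diag(A)$ does not break down,
and
\[
\tfrac45A\preceq\hat L\hat L\trans\preceq\tfrac65\bigl(1+(150u)^2\theta\kappa\bigr)A.
\]
\end{corollary}

\begin{proof}
The scaled matrix is $H_\mu=(H+\mu I)/(1+\mu)$. Its condition number is at most
$1+\norm H/\mu$. By convexity, $H_\mu^{-1}\preceq(H^{-1}+\mu I)/(1+\mu)$, so the diagonal
entries of $H_\mu^{-1}$ are at most $\nu$. The number~\eqref{eq:epsa} for $H_\mu$ is
therefore at most $30u\theta+15u\sqrt{\theta\norm H/\mu}\le1/5$. Now use
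Theorem~\ref{thm:main} and $\diag(A)\preceq\norm{H^{-1}}A$.
\end{proof}

Many processors multiply low precision numbers and accumulate the products in a wider
format, with deterministic rounding. For such arithmetic, $\nnz(L)$ stochastic
conversions suffice.

\begin{theorem}
\label{thm:acc}
Modify Algorithm~\ref{alg:chol} so that every rounding is deterministic with relative
error at most $u_a$, and each resulting quotient or square root is then converted to
$\hat L_{ij}\in\F$ by $\sr$. Let $\omega=9$ if $A$ has no positive off-diagonal entry, and
$\omega=\max_im_i$ otherwise. Put
\[
\epsilon_1=15u\bigl(\sqrt{\nu\ell\kappa}+\nu\ell\bigr),\qquad
\epsilon_2=5(h+2)\omega\kappa u_a.
\]
If $\epsilon=\epsilon_1+\epsilon_2\le1/2$, the conclusion of Theorem~\ref{thm:main} holds.
\end{theorem}

\begin{proof}
Let $\tilde L_{ij}$ be the value before conversion and $\delta$ the conversion error. Put
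$\tilde s_{ij}=\tilde L_{ij}\hat L_{jj}$ for $j<i$, and $\tilde s_{jj}=\tilde L_{jj}^2$. At a
breakdown, let $\tilde s_{jj}$ be the computed sum and $\delta=0$. Redefine
$f_{ij}=\tilde s_{ij}\delta$ for $j<i$, $f_{jj}=2\tilde s_{jj}\delta$, and
$g_j=\tilde s_{jj}\delta^2$. Collect the differences $\tilde s_{ij}-s_{ij}$ in a symmetric
matrix $K_t$. Then $A_t=H+F_t+G_t+K_t$ again reproduces the computed entries.

Suppose that~\eqref{eq:good} holds at time $t$. Let $L$ and $L_0$ be the Cholesky factors
of $A_t$ and $H$. Each term of $\tilde s_{ij}$ carries at most $h+2$ rounding factors, so,
entrywise,
\[
\lvert K_{t+1}\rvert\le2(h+2)u_a
\bigl(\lvert L_0\rvert\lvert L_0\rvert\trans+\lvert L\rvert\lvert L\rvert\trans\bigr).
\]
We have $\norm{\,\lvert L\rvert\,}^2\le\omega\norm L^2$, and likewise for $L_0$. For
$\omega=\max_im_i$, this follows from the Cauchy--Schwarz inequality in each row. If $A$
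has no positive off-diagonal entry, neither has $L$, because both the exact and the
rounded recurrence preserve this sign pattern. Then $\lvert L\rvert=2\diag(L)-L$, which
gives $\omega=9$. Hence $\norm{K_{t+1}}\le\epsilon_2/\norm{H^{-1}}\le1/2$.

For the steps up to $t+1$, it follows that $\lvert\tilde s_{ij}\rvert\le3$ and
$\tilde s_{jj}\le2$. Moreover $v_{ij}\le u^2\tilde s_{ij}^2$, so the second bound
in~\eqref{eq:rows}, taken at the root, yields
\[
\sum_jv_{ij}\le u^2\bigl(\sqrt{24\norm H}+\tfrac12\bigr)^2\le48u^2\norm H.
\]
Thus~\eqref{eq:bias} and the first and last estimates of Lemma~\ref{lem:var} hold with $h$
replaced by $1$. By induction, \eqref{eq:good} persists as long as
$\norm{Y_t}<14\epsilon_1/15$. As in the proof of Theorem~\ref{thm:main},
\eqref{eq:freedman} shows that this fails with probability at most $\eta$.
\end{proof}

For matrices without positive off-diagonal entries, pairwise accumulation with
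$u_a=O(u^2)$ gives $\epsilon_2=O(u^2\kappa\log n)$. The threshold is then the same as
before, up to logarithms.

\subsection{Triangular solves and convergence}

If $T=(\hat L\hat L\trans)^{-1}$ is applied exactly, \eqref{eq:goal} gives
$\norm{I-A^{1/2}TA^{1/2}}\le\epsilon/(1-\epsilon)$. The theory for fixed preconditioners,
including block methods, then applies. We now show that low precision is also enough for
applying $T$. We write $\norm x_A^2=x\trans Ax$.

\begin{theorem}
\label{thm:solve}
Let $\epsilon\le1/5$ be given by~\eqref{eq:epsa}, and fix a computed factor $\hat L$ that
satisfies~\eqref{eq:goal}. For every $r\in\R^n$,
\[
\E\norm{f_T(r)-A^{-1}r}_A^2\le(3\epsilon)^2\norm{A^{-1}r}_A^2.
\]
\end{theorem}

\begin{proof}
The statement and the relative errors are invariant under diagonal scaling, so we take
$A=H$. Write $\norm x_*=(\E\norm x^2)^{1/2}$. Consider a system $My=b$ with $M=\hat L$ or
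$M=\hat L\trans$. The computed solution satisfies $M\hat y=b+f$, where $f_j$ is the error of
Lemma~\ref{lem:sum} with $c=1$. The partial sums in row $j$ are
\[
z_S=[0\in S]b_j-(M\hat y_S)_j+[j\in S]M_{jj}\hat y_j,
\]
where $\hat y_S$ is $\hat y$ with the entries outside $S$ set to zero. Summation over $j$
and $S$ gives
\[
\norm f_*^2\le6hu^2\bigl(\norm b^2+2\norm M^2\norm{\hat y}_*^2\bigr)
\le18hu^2\norm M^2\bigl(\norm y+\norm{M^{-1}}\norm f_*\bigr)^2.
\]
By~\eqref{eq:goal},
\[
\alpha:=u\sqrt{18h}\,\norm M\norm{M^{-1}}\le u\sqrt{54h\kappa}\le\epsilon/2.
\]
With $\beta=\alpha/(1-\alpha)$ we obtain $\norm{M^{-1}}\norm f_*\le\beta\norm y$, and hence
\[
\norm{\hat y-y}_*\le\beta\norm y,\qquad\norm{M\hat y-b}_*\le\beta\norm b.
\]

Now let $y=\hat L^{-1}r$ and $w=f_T(r)$. We use the first bound for the forward solve, and
the second for the backward solve, conditionally on $\hat y$. This yields
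\[
\norm{\hat L\trans(w-Tr)}_*=\norm{\hat L\trans w-y}_*
\le\bigl((1+\beta)^2-1\bigr)\norm y\le\frac{\epsilon}{1-\epsilon}\norm y.
\]
By~\eqref{eq:goal}, $\norm y^2\le\norm{A^{-1}r}_A^2/(1-\epsilon)$ and
$\norm x_A^2\le\norm{\hat L\trans x}^2/(1-\epsilon)$ for all $x$. Adding the error of $Tr$,
we find that the root mean square of $\norm{w-A^{-1}r}_A$ is at most
\[
\Bigl(\frac{\epsilon}{(1-\epsilon)^2}+\frac{\epsilon}{1-\epsilon}\Bigr)\norm{A^{-1}r}_A
\le3\epsilon\norm{A^{-1}r}_A.\qedhere
\]
\end{proof}

\begin{corollary}
\label{cor:lobpcg}
In the setting of Theorem~\ref{thm:solve}, let all operations outside $f_T$ be exact. If
$\rho(x_0)<\lambda_2$, single-vector LOBPCG with $w_i=f_T(r_i)$ satisfies
\[
\E\Delta(x_i)\le q(3\epsilon)^{2i}\Delta(x_0).
\]
For any $x_0$, iterative refinement $x_{i+1}=x_i+f_T(b-Ax_i)$ satisfies
\[
\E\norm{x_i-A^{-1}b}_A^2\le(3\epsilon)^{2i}\norm{x_0-A^{-1}b}_A^2.
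\]
\end{corollary}

\begin{proof}
The second claim is Theorem~\ref{thm:solve} applied at each step. For the first, note that
LOBPCG never increases $\rho$. If $r_i=0$, then $\Delta(x_i)=0$. Otherwise put
$\gamma_i=\norm{w_i-A^{-1}r_i}_A/\norm{A^{-1}r_i}_A$. Choose a Householder reflector, or the
identity, $U$ with
\[
\gamma_iUA^{-1/2}r_i=A^{1/2}w_i-A^{-1/2}r_i.
\]
Then $w_i=T_ir_i$ for the symmetric matrix $T_i=A^{-1/2}(I+\gamma_iU)A^{-1/2}$. If
$\gamma_i<1$, then~\eqref{eq:pinvit} gives $\Delta(x_{i+1})\le q(\gamma_i)^2\Delta(x_i)$,
because $x_i-w_i$ lies in the search space. If $\gamma_i\ge1$, the same inequality holds by
monotonicity. Given the past, $\E\gamma_i^2\le(3\epsilon)^2$, so Minkowski's inequality
gives $\E q(\gamma_i)^2\le q(3\epsilon)^2$.
\end{proof}

The effect of errors in working precision on a PINVIT step is studied
in~\cite[Theorem~2]{KMS}.

\section{Finite element matrices}
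\label{sec:fem}

Let $\Omega\subset\R^d$, $d\in\{2,3\}$, be a bounded Lipschitz polytope with a conforming
shape-regular simplicial mesh. The mesh need not be quasi-uniform. Let
$\phi_1,\dots,\phi_n$ be the nodal basis functions of continuous Lagrange elements of
fixed degree, scalar or vector-valued, with any Dirichlet nodes removed. Let
$A_{ij}=a(\phi_i,\phi_j)$ for a symmetric bilinear form that satisfies
\[
c_0\norm v_{H^1(\Omega)}^2\le a(v,v)\le c_1\norm v_{H^1(\Omega)}^2,\qquad c_0>0,
\]
on their span. Diffusion and linear elasticity with Dirichlet conditions are examples. We
denote the diameter of an element $K$ by $d_K$ and put
$\Lambda=1+\lvert\ln\min_Kd_K\rvert$. In this section, $C$ depends only on $\Omega$,
$c_1/c_0$, the shape regularity, the degree, and the number of components.

The following estimates are standard consequences of Sobolev's inequality; compare Bank
and Scott~\cite{BS1989}. We include the short proof.

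\begin{lemma}
\label{lem:fem}
We have $\norm H\le C$. If $d=3$, then $\nu\le C$ and $\kappa\le Cn^{2/3}$. If $d=2$, then
$\nu\le C\Lambda$ and $\kappa\le Cn\Lambda$.
\end{lemma}

\begin{proof}
Scale the form so that $c_0=1$. For $v=\sum_iv_i\phi_i$, put $y_i=\sqrt{A_{ii}}\,v_i$. Then
$y\trans Hy=a(v,v)$ and
\[
\nu=\max_{y\ne0}\frac{\norm y_\infty^2}{y\trans Hy}.
\]
Boundedly many basis functions are nonzero on each element, so $a(v,v)\le C\norm y^2$.
If the node of $\phi_i$ lies in $K$, then scaling to a reference element and H\"older's
inequality give
\[
A_{ii}\le Cd_K^{d-2},\qquad
\lvert v_i\rvert\le Cd_K^{-d/k}\norm v_{L^k(K)}\quad(k\ge1).
\]
For $d=3$, take $k=6$. Summation over the nodes gives
$\norm y_6\le C\norm v_{L^6(\Omega)}\le C\norm v_{H^1(\Omega)}$. Both claims follow, since
$\norm y_\infty\le\norm y_6$ and $\norm y\le n^{1/3}\norm y_6$. For $d=2$, use
$\norm v_{L^k(\Omega)}\le C\sqrt k\,\norm v_{H^1(\Omega)}$ with $k=2\Lambda$. Then
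$d_K^{-2/k}\le e$, so $\nu\le C\Lambda$. Finally, $\norm{H^{-1}}\le n\nu$.
\end{proof}

Inserting these estimates into Theorem~\ref{thm:main} gives the following result.

\begin{corollary}
\label{cor:fem}
For $n\ge2$, pairwise summation, $\eta=1/n$, and any elimination order, the
number~\eqref{eq:epsa} satisfies
\[
\epsilon\le Cun^{1/3}\ln n\quad(d=3),\qquad
\epsilon\le Cun^{1/2}\Lambda\ln n\quad(d=2).
\]
For $d=2$ and any summation tree, the number~\eqref{eq:epsb} satisfies
$\epsilon\le Cu\Lambda\sqrt{\nnz(L)/\eta}$.
\end{corollary}

In two dimensions, nested dissection gives $\nnz(L)=O(n\log n)$~\cite{LRT1979}. For fixed
$\eta$, the factorization with the textbook summation order then has the same threshold,
up to logarithms, as the one with pairwise summation. Only the rounding mode needs to
change.

\section{Lower bounds}
\label{sec:lower}

The bound~\eqref{eq:epsa} is the same for all multiples of $H$. We show that, for a class
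of matrices $H$, it is nearly attained by one of these multiples. Rounding the diagonal of
$A$ already produces an error of the critical size. The point of the proof is that the
later rounding errors are unlikely to cancel it. Let $\one$ be the vector of all ones.

\begin{theorem}
\label{thm:lower}
Let $H$ be positive definite with unit diagonal. Suppose that $\one$ is an eigenvector for
its smallest eigenvalue $\lambda$, and that all diagonal entries of $H^{-1}$ equal $\nu$.
Let $u\le1/32$, $hu^2\le1$, $A=(1+u/2)H$, and
\[
\epsilon<\min\Bigl\{\frac1{256},\ \frac u8\sqrt{\frac\nu\lambda}\Bigr\}.
\]
Then the probability that Algorithm~\ref{alg:chol} completes and~\eqref{eq:goal} holds is
at most
\[
\frac{4\cdot10^4\,h\norm H}{n_{\mathrm{eff}}},\qquad\text{where}\quad
n_{\mathrm{eff}}=\frac{(\tr H^{-1})^2}{\tr H^{-2}}.
\]
\end{theorem}

\begin{proof}
Let $\mathcal S$ be the event in question. Each $A_{ii}$ lies halfway between $1$ and
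$1+u$. In scaled units its rounding error is $\zeta\xi_i$, where
$\zeta=u/(2+u)\ge0.49u$ and the $\xi_i$ are independent random signs. These roundings can
be performed first. Given $\xi$, the remaining errors form a martingale with final value
$F'$. On $\mathcal S$,
\[
\hat L\hat L\trans-H=\zeta\diag(\xi)+F'+G,\qquad0\preceq G\preceq2u^2I.
\]
On $\mathcal S$, the proof of Lemma~\ref{lem:var} applies with $L=\hat L$ to the
conditional variances $v_{ij}$ of the entries of $F'$. The only change is that
$H+\zeta\diag(\xi)$ replaces $H$ in $Z_S$. Since $3((1+\zeta)^2+\frac94+\frac92)<24$, we
still have $\sum_jv_{ij}\le48hu^2\norm H$.

Put $\beta=(32u)^2\le1$ and
\[
Q=(H+\beta I)^{-1},\qquad y=Q\xi,\qquad\chi=\xi\trans Q\xi=y\trans(H+\beta I)y.
\]
The logarithmic derivative of $(\tr Q)^2/\tr Q^2$ with respect to $\beta$ is
$2(\tr Q^3/\tr Q^2-\tr Q^2/\tr Q)$, which is nonnegative by the Cauchy--Schwarz inequality.
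Thus $(\tr Q)^2/\tr Q^2\ge n_{\mathrm{eff}}$. We estimate the three terms in
\begin{equation}
\label{eq:test}
y\trans(\hat L\hat L\trans-H)\one=\zeta\chi+y\trans F'\one+y\trans G\one.
\end{equation}

The variable $\chi$ has mean $\tr Q$ and variance at most $2\tr Q^2$. Hence
$\chi\ge\frac12\tr Q$, except with probability at most $8/n_{\mathrm{eff}}$.

Given $\xi$, the second term is the final value of a scalar martingale. On $\mathcal S$,
its predictable quadratic variation is at most
\[
2\sum_iy_i^2\sum_jv_{ij}\le V:=96hu^2\norm H\norm y^2.
\]
Stop this martingale just before its predictable quadratic variation exceeds $V$. This
changes nothing on $\mathcal S$, and the stopped martingale has conditional second moment
at most $V$. Chebyshev's inequality and $\E\norm y^2=\tr Q^2$ give
\[
\Prob\Bigl(\mathcal S\text{ and }\lvert y\trans F'\one\rvert>\frac u{20}\tr Q\Bigr)
\le\frac{38400\,h\norm H}{n_{\mathrm{eff}}}.
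\]

It remains to show that $\mathcal S$ cannot occur outside these two exceptional events.
Suppose that it does. Then $\lvert y\trans F'\one\rvert\le u\chi/10$. Since
$\tr Q\ge n/(1+\beta)$, we have $n\le4\chi$. Together with $\norm y^2\le\chi/\beta$, this
gives
\[
\lvert y\trans G\one\rvert\le2u^2\sqrt n\,\norm y\le u\chi/8.
\]
So~\eqref{eq:test} is at least $u\chi/4$. By~\eqref{eq:goal}, it is at most
$\epsilon\norm y_H\norm\one_H\le\epsilon\sqrt{\chi n\lambda}$. Finally,
$Q\succeq\frac\lambda{\lambda+\beta}H^{-1}$ implies $\tr Q\ge n\nu\lambda/(\lambda+\beta)$.
Therefore
\[
\epsilon\ge\frac u4\sqrt{\frac\chi{n\lambda}}
\ge\frac u4\sqrt{\frac\nu{2(\lambda+\beta)}}
\ge\min\Bigl\{\frac1{256},\ \frac u8\sqrt{\frac\nu\lambda}\Bigr\},
\]
a contradiction.
\end{proof}

For examples, let $\mathcal L$ be the finite difference Laplacian on the periodic grid
with $n=N^d$ points, where $d\le3$ and $N\ge4$ is even. Its diagonal entries are $2d$, and
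the entries for neighboring points are $-1$. For $0<\mu\le1$, the matrix
$\mathcal L+\mu I$ has the eigenvalues
\[
\mu+4\sum_{j=1}^d\sin^2(\pi k_j/N)\asymp\mu+\norm k^2/N^2,\qquad-N/2<k_j\le N/2.
\]
The scaled matrix $H=(\mathcal L+\mu I)/(2d+\mu)$ satisfies the hypotheses of
Theorem~\ref{thm:lower}, with $\norm H\le2$ and $\kappa\asymp1/\lambda\asymp1/\mu$. Summing
over the eigenvalues gives the following orders of magnitude.
\begin{center}
\begin{tabular}{ccccc}
\hline
$d$ & $\mu$ & $\nu$ & $n_{\mathrm{eff}}$ & $\sqrt{\nu\kappa}$\\
\hline
$1$ & $N^{-1}$ & $N^{1/2}$ & $N^{1/2}$ & $\kappa^{3/4}$\\
$2$ & $N^{-2}$ & $\log N$ & $\log^2N$ & $(\kappa\log\kappa)^{1/2}$\\
$3$ & $N^{-2}$ & $1$ & $N^2$ & $\kappa^{1/2}$\\
\hline
\end{tabular}
\end{center}
With pairwise summation, $h/n_{\mathrm{eff}}\to0$ in all three cases. So~\eqref{eq:epsa} is
sharp up to logarithmic factors, and the first row shows that $\nu$ cannot be removed from
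it.

The same matrices show that the rounding mode matters. They also show that no other
preconditioner with low precision output improves on the order $u\sqrt\kappa$.

\begin{proposition}
\label{prop:other}
Let $u\le1/4$ and $A=\mathcal L+\mu I$.
\begin{enumerate}
\item[(a)] If $0<\mu<u/6$, no matrix $\hat L$ that is determined by the entries of the input
rounded to nearest satisfies~\eqref{eq:goal} with $\epsilon\le1/2$ for both inputs $A$ and
$\mathcal L+\frac u2I$.
\item[(b)] If $4u^2\le\mu\le1$, there is $r\ne0$ such that every $w\in\F^n$ satisfies
\[
\norm{w-A^{-1}r}_A\ge\frac{u\sqrt\kappa}{23}\norm{A^{-1}r}_A.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Both inputs round to $\mathcal L$, so they lead to the same $\hat L$.
Testing~\eqref{eq:goal} with $\one$ gives $(1-\epsilon)u/2\le(1+\epsilon)\mu$, and thus
$\mu\ge u/6$.

(b) Let $v$ take the values $3/2$ and $3/2+u/2$ in a checkerboard pattern, and put $r=Av$.
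For every $x$, $\norm x_A^2$ is $\mu\norm x^2$ plus the sum of $(x_i-x_j)^2$ over the grid
edges. Hence $\norm v_A^2\le n(du^2/4+4\mu)\le5\mu n$. Split the grid into $n/2$ disjoint
pairs $\{i,j\}$ of neighbors. If $w_i,w_j\in[1,2]$, then $w_i-w_j$ is a multiple of $u$, so
their edge contributes at least $u^2/4$ to $\norm{w-v}_A^2$. Otherwise one of the two
entries of $w-v$ has modulus at least $1/4$ and contributes at least $\mu/16\ge u^2/4$.
Thus $\norm{w-v}_A^2\ge nu^2/8$. The claim follows from $\kappa=(4d+\mu)/\mu\le13/\mu$.
\end{proof}

By part~(a), rounding to nearest needs $\log_2\kappa-O(1)$ bits to handle all
$\mu\in[N^{-2},1]$, where $\kappa\asymp N^2$ is the largest condition number in this family.
Take $d=3$ and $N$ just above $\sqrt{6/u}$. Rounding to nearest then fails to reach
$\epsilon=1/2$ on a member of the family. With pairwise summation, Theorem~\ref{thm:main}
gives $\epsilon=O(\sqrt u\log(1/u))$ for each member as $u\to0$.

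\section{Conclusion}

Under stochastic rounding with pairwise summation, the quality of a Cholesky
preconditioner is governed by $u\sqrt{\nu\kappa}$, and this is sharp up to logarithms. For
the elliptic problems in two and three dimensions considered here, about
$\frac12\log_2\kappa$ bits suffice for both the factorization and the triangular solves.
This is half of what the condition $\kappa u<1$ demands.

These results determine exponents. The constants have not been optimized, and they are too
large to certify the range $\kappa u>1$ in half precision. We report no numerical
experiments. We also leave open whether the textbook summation order reaches the same
threshold in three dimensions.

\end{document}
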